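\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Cn}{\mathcal{C}n}
\newcommand{\CW}{\mathcal{C}_{W}}
\newcommand{\NI}{\mathrel{|\!\!\sim}}

\title{A short proof of the representation theorem for deductive
inference operations over admissible languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
M.~Freund and D.~Lehmann~\cite{FL} showed that, over an admissible language
(one whose theories form a distributive lattice), an infinitary inference
operation is deductive iff it is defined by a full model.
Their construction rests on an ordering of premises derived from the
operation, and most of the work goes into the properties of this ordering.
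We show that set inclusion may be used in its place.
The preference relation is then transitive by inspection, and the rest of the
completeness proof follows from one short lemma and one application of
Deductivity.
For admissible languages, the same lemma also gives a short proof of their
representation of rational operations by modular models.
Both proofs are self-contained.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Preferential semantics explains a defeasible conclusion as a formula that
holds in the most normal situations satisfying the premises.
S.~Kraus, D.~Lehmann and M.~Magidor~\cite{KLM} characterized the finitary
consequence relations that arise in this way, and D.~Makinson~\cite{Mak}
began the study of cumulative operations on arbitrary sets of premises.
In~\cite{FL}, following~\cite{FL90}, M.~Freund and D.~Lehmann carried the
characterization over to arbitrary sets of premises and to an abstract
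underlying logic, which need not have any connectives.
Their central representation result (Theorem~7.14; we use the numbering of
the arXiv version) says that, if the language is admissible, the deductive
operations are exactly the operations defined by full models.
We shall give a simpler proof of this theorem, with no additional hypothesis.

The difficulty is to obtain a preference relation that is both transitive
and smooth. We know of two general methods.
In the first, that of~\cite{KLM} and~\cite{FL}, a state is a pair $(m,X)$,
where the world $m$ satisfies the set $\cC(X)$ of conclusions drawn from $X$.
One orders the theories by putting $Y \preceq_{\cC} X$ iff
$Y \subseteq \cC(X \cap Y)$, and one prefers $(n,Y)$ to $(m,X)$ iff
$Y \preceq_{\cC} X$ and $n$ does not satisfy $X$.
Related constructions for conditional logic are due to
J.~Burgess~\cite{Bur} and F.~Veltman~\cite{Vel}.
This method requires a preliminary study of $\preceq_{\cC}$, whose
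transitivity is already not obvious.
The second method, due to K.~Schlechta~\cite{Sch} (see
also~\cite[Section~3.4]{GSh}), treats choice functions on families of sets
closed under finite unions, and indexes the copies of a world by inductively
constructed trees.

We keep the states of the first method and replace $Y \preceq_{\cC} X$ by
$Y \subseteq X$. The definition of the preference relation then no longer
mentions $\cC$, and the preliminary study becomes unnecessary.
We also prove smoothness without characterizing the minimal states.
These two changes are the contribution of this paper.
The definitions and the soundness arguments come from~\cite{FL}, and the other
borrowings are indicated where they occur.
As we recall them, A.~Bochman's canonical epistemic states for finitary
relations~\cite{Boc} also compare premises by classical entailment.
We have not been able to confirm this, and we claim no priority for the idea
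in the finitary classical setting.

\section{Plan of this paper}
Section~\ref{sec:back} fixes the notation.
Section~\ref{sec:ded} proves the representation theorem for deductive
operations and compares the proof with the earlier ones.
Section~\ref{sec:rat} applies the same lemma to rational operations and
proves the last representation theorem of~\cite{FL}, Theorem~8.4.
Section~\ref{sec:conc} concludes.
An example in the Appendix shows that the theorem on deductive operations
fails if admissibility is omitted.
The results of~\cite{FL} on extending finitary operations are neither used
nor reproved here.

\section{Background}
\label{sec:back}
We are given a set $\cL$ of formulas, a set $\cU$ of worlds and a
satisfaction relation $\models$ between worlds and formulas.
For $X \subseteq \cL$, we write $m \models X$ when $m$ satisfies every formula
of $X$, and $m \not\models X$ when $m$ fails at least one of them.
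A world is {\em trivial} iff it satisfies all of $\cL$.
The set $\Cn(X)$ consists of the formulas that hold in every world
satisfying $X$.
In~\cite{FL} the operation $\Cn$ is also assumed to be compact. We shall not
need this. Commas in the argument of an operation stand for unions.

A {\em theory} is a set $T$ such that $\Cn(T)=T$.
The formulas that hold throughout a given set of worlds form a theory, and
the intersection of two theories is a theory.

\begin{definition}
The language $\cL$ is called {\em admissible} iff all theories $T$, $X$, $Z$
satisfy
\[ \Cn(T,X) \cap \Cn(T,Z) = \Cn(T, X \cap Z). \]
\end{definition}

\begin{definition}
An {\em inference operation} is a mapping
$\cC : 2^{\cL} \longrightarrow 2^{\cL}$ such that, for every $X$, the set
$\cC(X)$ is a theory, $X \subseteq \cC(X)$ and $\cC(\Cn(X)) = \cC(X)$.
A world is {\em normal} for $X$ iff it satisfies $\cC(X)$.
\end{definition}

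A world normal for $X$ satisfies $X$. Since $\cC(X)$ is a theory, it is
exactly the set of formulas that hold in all the worlds normal for $X$.

\section{Deductive operations}
\label{sec:ded}

\subsection{Definition and first properties}
\begin{definition}
An inference operation $\cC$ is {\em cumulative} iff $\cC(X,Y)=\cC(X)$
whenever $Y \subseteq \cC(X)$.
It is {\em deductive} iff, in addition, all $X,Y \subseteq \cL$ satisfy
\[ \textup{(Deductivity)} \qquad \cC(X,Y) \subseteq \Cn(X,\cC(Y)). \]
\end{definition}

For $Y \subseteq Z$, Deductivity reads $\cC(Z) \subseteq \Cn(Z,\cC(Y))$.
We shall use it in the following form:
\begin{equation}
\label{eq:ded}
\text{if $Y \subseteq Z$, $m$ is normal for $Y$ and $m \models Z$,
then $m$ is normal for $Z$.}
\end{equation}

Only one preliminary lemma is needed, and it is the only place where
admissibility is used. The computation in its proof also occurs
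in~\cite[Lemmas~7.6 and~A.2]{FL}.

\begin{lemma}
\label{le:key}
Let $\cL$ be admissible, $\cC$ cumulative, and $X$, $Z$ theories.
Then either $\cC(X \cap Z) = \cC(X)$, or some world normal for $X \cap Z$
satisfies $Z$ and does not satisfy $X$.
\end{lemma}
\begin{proof}
Put $T = \cC(X \cap Z)$. If there is no such world, then
$X \subseteq \Cn(T,Z)$, and therefore
\[ X \subseteq \Cn(T,X) \cap \Cn(T,Z) = \Cn(T, X \cap Z) = T. \]
By cumulativity, $\cC(X \cap Z) = \cC(X \cap Z, X) = \cC(X)$.
\end{proof}

\subsection{Full models and representation theorem}
\label{subsec:rep}
\begin{definition}
Consider a triple $W = \langle S,l,\prec \rangle$, where $S$ is a set of
{\em states}, $l : S \longrightarrow \cU$ labels each state with a world and
$\prec$ is a strict partial order on $S$.
For $X \subseteq \cL$, put $\widehat{X} = \{ s \in S \mid l(s) \models X \}$
and let $\mu(X)$ be the set of minimal elements of $\widehat{X}$.
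\begin{enumerate}
\item $W$ is a {\em model} iff it is {\em smooth}: for every
$X \subseteq \cL$ and every $s \in \widehat{X} - \mu(X)$, there is a state
$t \in \mu(X)$ with $t \prec s$.
\item The operation {\em defined} by $W$ is
\[ \CW(X) = \{ a \in \cL \mid l(s) \models a \text{ for all } s \in \mu(X) \}. \]
\item A model $W$ is {\em full} iff, for every $X \subseteq \cL$, each
non-trivial world that satisfies $\CW(X)$ labels some state of $\mu(X)$.
\end{enumerate}
\end{definition}

These are the full models of~\cite{FL}. In particular, smoothness is required
for infinite sets $X$ as well as for finite ones. We begin with soundness,
which holds for every language.

\begin{theorem}
\label{the:sound}
The operation defined by a full model $W$ is deductive.
\end{theorem}
\begin{proof}
The set $\CW(X)$ consists of the formulas that hold throughout a set of worlds
satisfying $X$, so it is a theory that includes $X$. It depends only on
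$\widehat{X} = \widehat{\Cn(X)}$. Thus $\CW$ is an inference operation.

A state of $\mu(X)$ whose label satisfies $Y$ remains minimal in the smaller
set $\widehat{X \cup Y}$.
Hence, if $Y \subseteq \CW(X)$, we have $\mu(X) \subseteq \mu(X \cup Y)$.
By smoothness, every other state of $\widehat{X \cup Y}$ lies above a state
of $\mu(X)$. Therefore $\mu(X \cup Y) = \mu(X)$, and $\CW$ is cumulative.

If $a \notin \Cn(X,\CW(Y))$, some world satisfies $X$ and $\CW(Y)$ but not
$a$. By fullness it labels a state of $\mu(Y)$. This state belongs to
$\mu(X \cup Y)$, so $a \notin \CW(X,Y)$.
\end{proof}

For the converse, let $\cL$ be admissible and let $\cC$ be deductive.
Take for $S$ the set of pairs $(m,X)$ in which $X$ is a theory and $m$ is
normal for $X$. Put $l(m,X)=m$ and
\begin{equation}
\label{eq:order}
(n,Y) \prec (m,X) \quad \text{iff} \quad
Y \subseteq X \ \text{ and } \ n \not\models X .
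\end{equation}

This relation is irreflexive, because $m \models X$ for every state $(m,X)$.
It is transitive: if $(k,V) \prec (n,Y) \prec (m,X)$, then
$V \subseteq Y \subseteq X$, and $k$, which fails a formula of $Y$, fails a
formula of $X$. Moreover,
\begin{equation}
\label{eq:min}
\text{if $(m,X) \in \widehat{Z}$ and $X \subseteq Z$, then $(m,X) \in \mu(Z)$,}
\end{equation}
because the label of any state below $(m,X)$ fails a formula of $X$, hence
of $Z$.

Neither $\widehat{Z}$ nor $\cC(Z)$ changes when $Z$ is replaced by $\Cn(Z)$.
In the next two proofs we may therefore suppose that $Z$ is a theory.

\begin{lemma}
\label{le:smooth}
The triple $W = \langle S,l,\prec \rangle$ is smooth.
\end{lemma}
\begin{proof}
Let $s \in \widehat{Z} - \mu(Z)$. There is a state $(m,X) \prec s$ in
$\widehat{Z}$. Apply Lemma~\ref{le:key} to $X$ and $Z$.
In the first case, $t = (m, X \cap Z)$ is a state of $\widehat{Z}$, and
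$t \prec s$, since both clauses of~(\ref{eq:order}) remain true when the
theory of the lower state is made smaller.
In the second case, there is a state $t = (n, X \cap Z)$ of $\widehat{Z}$
with $n \not\models X$, so that $t \prec (m,X) \prec s$.
In both cases $t \in \mu(Z)$, by~(\ref{eq:min}).
\end{proof}

\begin{lemma}
\label{le:labels}
For every $Z \subseteq \cL$, the labels of the states of $\mu(Z)$ are exactly
the worlds normal for $Z$.
\end{lemma}
\begin{proof}
If $m$ is normal for $Z$, then $(m,Z) \in \mu(Z)$ by~(\ref{eq:min}).
Conversely, let $(m,X) \in \mu(Z)$. The second case of Lemma~\ref{le:key}
would give a state $(n, X \cap Z)$ of $\widehat{Z}$ below $(m,X)$.
So the first case holds, and $m$ is normal for $X \cap Z$.
By~(\ref{eq:ded}), $m$ is normal for $Z$.
\end{proof}

\begin{theorem}[Freund and Lehmann]
\label{the:rep}
Over an admissible language, the deductive operations are exactly the
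operations defined by full models.
\end{theorem}
\begin{proof}
One direction is Theorem~\ref{the:sound}. For the other, $W$ is a model by
Lemma~\ref{le:smooth}. By Lemma~\ref{le:labels}, $\CW(Z)$ is the set of
formulas that hold in all the worlds normal for $Z$, which is $\cC(Z)$.
A world that satisfies $\CW(Z)$ is therefore normal for $Z$, and by the same
lemma it labels a state of $\mu(Z)$. Thus $W$ is full.
\end{proof}

\subsection{Comparison with earlier constructions}
The completeness proof of~\cite{FL} first shows that a deductive operation is
distributive (Theorems~6.1, 6.2, 7.1 and~7.3 there).
It then shows that $\preceq_{\cC}$ is transitive (Lemmas~6.1 and~6.3,
Theorem~6.3), and that $X \preceq_{\cC} Y \preceq_{\cC} Z$ implies
$Y \subseteq \Cn(Z,\cC(X))$ (Lemma~7.1).
These facts give the transitivity of the preference relation (Lemma~7.5) and
a characterization of the minimal states (Lemma~7.6), from which smoothness
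and the equality $\CW=\cC$ follow.
Of this development we retain only the computation in our Lemma~\ref{le:key}.
Definition~(\ref{eq:order}) removes the need to study $\preceq_{\cC}$.
The characterization of the minimal states is avoided because, in proving
smoothness, we apply the lemma to a state {\em below} $s$, so that either
case yields a minimal state below $s$.

In comparison with~\cite{Sch,GSh}, no trees and no induction are needed.
Nor do we suppose that the definable sets of worlds are closed under finite
unions. This does not follow from admissibility: take for worlds all the
subsets of a two-element language, with membership as satisfaction.

The argument applies to finitary relations too, since the only new theory it
forms from premises $X$ and $Z$ is $X \cap Z$.
Let $\NI$ be a preferential relation, in the sense of~\cite{KLM}, on classical
propositional calculus, and put $\cC(\Cn(a)) = \{ b \mid a \NI b \}$.
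This is a well-defined theory containing $a$, and
$\Cn(a) \cap \Cn(b) = \Cn(a \vee b)$.
The instance of cumulativity that we used is given by Cut and Cautious
Monotonicity. The instance of Deductivity is given by the derived rule~S:
if $a \wedge b \NI c$, then $a \NI b \rightarrow c$.
If only theories of the form $\Cn(a)$ are allowed as premises,
Section~\ref{subsec:rep} therefore produces a preferential model defining
$\NI$. This is the completeness half of~\cite[Theorem~5.18]{KLM}.

\section{Rational operations}
\label{sec:rat}

\subsection{Definition and first properties}
\begin{definition}
A deductive operation $\cC$ is {\em rational} iff all $X,Y \subseteq \cL$
satisfy
\[ \textup{(Rational Monotonicity)} \quad
\text{if } \Cn(Y,\cC(X)) \neq \cL \text{, then } \cC(X) \subseteq \cC(X,Y). \]
\end{definition}

Let $N(X)$ denote the set of non-trivial worlds normal for $X$.
For rational operations, Lemma~\ref{le:key} has two useful consequences.

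\begin{lemma}
\label{le:rat}
Let $\cL$ be admissible, $\cC$ rational, and $X$, $Z$ theories.
\begin{enumerate}
\item \label{total}
At least one of $N(X)$ and $N(Z)$ is included in $N(X \cap Z)$.
\item \label{below}
If some world of $N(X)$ satisfies $Z$, then
$\emptyset \neq N(Z) \subseteq N(X \cap Z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that some world of $N(X \cap Z)$ satisfies $Z$.
By~(\ref{eq:ded}) it belongs to $N(Z)$. Since it is not trivial,
$\Cn(Z,\cC(X \cap Z)) \neq \cL$, and Rational Monotonicity gives
$\cC(X \cap Z) \subseteq \cC(Z)$.
Thus $\emptyset \neq N(Z) \subseteq N(X \cap Z)$ and both items hold.

Otherwise the second case of Lemma~\ref{le:key} is excluded, because a world
that does not satisfy $X$ is not trivial. Then $N(X) = N(X \cap Z)$, so
item~\ref{total} holds and the hypothesis of item~\ref{below} is false.
\end{proof}

\subsection{Modular models and representation theorem}
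\begin{definition}
A full model is {\em modular} iff the relation $\not\prec$ is transitive.
\end{definition}

\begin{theorem}
\label{the:ratsound}
The operation defined by a modular model $W$ is rational.
\end{theorem}
\begin{proof}
It is deductive by Theorem~\ref{the:sound}.
If $\Cn(Y,\CW(X)) \neq \cL$, fullness provides a state $s \in \mu(X)$ whose
label satisfies $Y$. For $t \in \mu(X \cup Y)$ and $v \in \widehat{X}$ we have
$v \not\prec s \not\prec t$, hence $v \not\prec t$.
So $\mu(X \cup Y) \subseteq \mu(X)$ and $\CW(X) \subseteq \CW(X,Y)$.
\end{proof}

For the converse, let $\cL$ be admissible and let $\cC$ be rational.
Take for $S$ the union of the sets $N(X)$, for all theories $X$, and let each
state be its own label. For $m,n \in S$, put $n \leq m$ iff, for every theory
$X$ with $m \in N(X)$, there is a theory $Y \subseteq X$ with $n \in N(Y)$.
Put $n \prec m$ iff $m \not\leq n$.
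This is the ordering associated with the sets $\bigcup_{Y \subseteq X} N(Y)$,
which are spheres of the kind used by D.~Lewis~\cite{Lew} and
A.~Grove~\cite{Gro}. For finitary rational relations in classical logic,
first represented in~\cite{LM}, it is known that one state per world is
enough~\cite{Fre,PU}.

\begin{lemma}
\label{le:modular}
The relation $\prec$ is a strict partial order and $\not\prec$ is transitive.
\end{lemma}
\begin{proof}
It is enough to show that $\leq$ is transitive and total.
It is transitive because inclusion is.
Suppose that $n \not\leq m$ is witnessed by a theory $X$ with $m \in N(X)$,
and that $m \not\leq n$ is witnessed by a theory $Z$ with $n \in N(Z)$.
Then neither $n$ nor $m$ is in $N(X \cap Z)$, contrary to
item~\ref{total} of Lemma~\ref{le:rat}.
\end{proof}

\begin{lemma}
\label{le:ratmin}
The triple $W = \langle S,l,\prec \rangle$ is smooth, and $\mu(Z)=N(Z)$ for
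every $Z \subseteq \cL$.
\end{lemma}
\begin{proof}
We may suppose that $Z$ is a theory. Clearly $N(Z) \subseteq \widehat{Z}$.
Let $m \in \widehat{Z}$. Item~\ref{below} of Lemma~\ref{le:rat} applies to
every theory $X$ with $m \in N(X)$, and there is at least one.
Hence $N(Z)$ is not empty and $n \leq m$ for every $n \in N(Z)$.
Since $m$ was arbitrary, $N(Z) \subseteq \mu(Z)$.

Suppose now that $m \notin N(Z)$, and take $n \in N(Z)$.
By~(\ref{eq:ded}), $m$ is in no $N(Y)$ with $Y \subseteq Z$.
Therefore $m \not\leq n$, that is, $n \prec m$.
This proves both $\mu(Z) \subseteq N(Z)$ and smoothness.
\end{proof}

\begin{theorem}[Freund and Lehmann]
\label{the:ratrep}
Over an admissible language, the rational operations are exactly the
operations defined by modular models.
\end{theorem}
\begin{proof}
One direction is Theorem~\ref{the:ratsound}.
For the other, trivial worlds satisfy every formula, so the formulas that hold
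throughout $N(Z)$ are exactly those of $\cC(Z)$.
By Lemmas~\ref{le:modular} and~\ref{le:ratmin}, $W$ is a model and $\CW=\cC$.
Every non-trivial world that satisfies $\CW(Z)$ lies in $N(Z)=\mu(Z)$, so $W$
is full, and it is modular by Lemma~\ref{le:modular}.
\end{proof}

\section{Conclusions and further work}
\label{sec:conc}
Over an admissible language, both representation theorems follow from
Lemma~\ref{le:key}, and in both constructions transitivity is inherited from
set inclusion.
In Section~\ref{subsec:rep}, the completeness proof uses Deductivity only in
the last line of Lemma~\ref{le:labels}.
Definition~(\ref{eq:order}) therefore associates a smooth ordered model with
every cumulative operation over an admissible language.
It would be useful to understand the operation defined by this model when
$\cC$ is distributive but not deductive, a case for which~\cite{FL} leaves
the question of representation open.

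\appendix
\section{A language that is not admissible}
We show that admissibility cannot be omitted from Theorem~\ref{the:rep}.
The example is a failure of the Loop property of~\cite{KLM}.
For related phenomena on domains that are not closed under finite unions,
see~\cite{GSc}.

Let $\cL = \{a_0,a_1,a_2,b\}$, with indices taken modulo $3$.
There are four worlds. One satisfies only $b$ and, for each $i$, one satisfies
only $a_i$ and $a_{i+1}$.
The theories are $\emptyset$, $\{b\}$, the sets $\{a_i\}$, the sets
$\{a_i,a_{i+1}\}$, and $\cL$.
Put $\cC(\emptyset)=\{b\}$ and $\cC(\{a_i\})=\{a_i,a_{i+1}\}$, let $\cC$ fix
the other theories, and put $\cC(X)=\cC(\Cn(X))$ in general.

The only theories between a theory $X$ and $\cC(X)$ are $X$ and $\cC(X)$,
and they have the same image. So $\cC$ is cumulative.
For Deductivity it is enough to check that $\cC(Z) \subseteq \Cn(Z,\cC(Y))$
for theories $Y \subseteq Z$. This is clear if $Y=Z$ or $\cC(Z)=Z$.
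In the remaining case $Y=\emptyset$ and $Z=\{a_i\}$, and
$\Cn(\{a_i,b\})=\cL$.

Suppose that a model defines $\cC$. Since $\cC(\{a_0\}) \neq \cL$, there is a
state $s_0 \in \mu(\{a_0\})$, and its label satisfies $a_1$.
By smoothness there is a state $s_1 \in \mu(\{a_1\})$ equal to or below $s_0$.
In the same way there is a state $s_2 \in \mu(\{a_2\})$ equal to or below
$s_1$. The label of $s_2$ satisfies $a_0$, so transitivity and the minimality
of $s_0$ give $s_2=s_0$. This label then satisfies $a_0$, $a_1$ and $a_2$, and
no world does.

\begin{thebibliography}{99}

\bibitem{Boc}
Alexander Bochman.
\newblock {\em A Logical Theory of Nonmonotonic Inference and Belief Change}.
\newblock Springer, 2001.

\bibitem{Bur}
John~P. Burgess.
\newblock Quick completeness proofs for some logics of conditionals.
\newblock {\em Notre Dame Journal of Formal Logic}, 22:76--84, 1981.

\bibitem{Fre}
Michael Freund.
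\newblock Injective models and disjunctive relations.
\newblock {\em Journal of Logic and Computation}, 3:231--247, 1993.

\bibitem{FL90}
Michael Freund and Daniel Lehmann.
\newblock Deductive inference operations.
\newblock In {\em JELIA '90}, Lecture Notes in Artificial Intelligence 478,
pages 227--233. Springer.

\bibitem{FL}
Michael Freund and Daniel Lehmann.
\newblock Nonmonotonic inference operations.
\newblock {\em Bulletin of the IGPL}, 1:23--68, 1993.
arXiv:cs/0202031, February 2002.

\bibitem{GSc}
Dov~M. Gabbay and Karl Schlechta.
\newblock Cumulativity without closure of the domain under finite unions.
\newblock arXiv:0808.3077, 2008.

\bibitem{GSh}
Dov~M. Gabbay and Karl Schlechta.
\newblock A theory of hierarchical consequence and conditionals.
\newblock arXiv:0808.3072, 2008.

\bibitem{Gro}
Adam Grove.
\newblock Two modellings for theory change.
\newblock {\em Journal of Philosophical Logic}, 17:157--170, 1988.

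\bibitem{KLM}
Sarit Kraus, Daniel Lehmann, and Menachem Magidor.
\newblock Nonmonotonic reasoning, preferential models and cumulative logics.
\newblock {\em Artificial Intelligence}, 44:167--207, 1990.

\bibitem{LM}
Daniel Lehmann and Menachem Magidor.
\newblock What does a conditional knowledge base entail?
\newblock {\em Artificial Intelligence}, 55:1--60, 1992.

\bibitem{Lew}
David Lewis.
\newblock Completeness and decidability of three logics of counterfactual
conditionals.
\newblock {\em Theoria}, 37:74--85, 1971.

\bibitem{Mak}
David Makinson.
\newblock General theory of cumulative inference.
\newblock In {\em Non-Monotonic Reasoning}, Lecture Notes in Artificial
Intelligence 346, pages 1--18. Springer, 1989.

\bibitem{PU}
Ram\'{o}n Pino~P\'{e}rez and Carlos Uzc\'{a}tegui.
\newblock On representation theorems for nonmonotonic consequence relations.
\newblock {\em Journal of Symbolic Logic}, 65:1321--1337, 2000.

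\bibitem{Sch}
Karl Schlechta.
\newblock New techniques and completeness results for preferential structures.
\newblock {\em Journal of Symbolic Logic}, 65:719--746, 2000.

\bibitem{Vel}
Frank Veltman.
\newblock {\em Logics for Conditionals}.
\newblock PhD thesis, University of Amsterdam, 1985.

\end{thebibliography}
\end{document}
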